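\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[authoryear,round]{natbib}
\newcommand{\I}{\mathds{1}}
\newcommand{\G}{\mathcal G}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Lh}{\widehat\Lambda_n}
\newcommand{\Lt}{\widetilde\Lambda_n}
\newcommand{\Qt}{\widetilde Q_n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Direct Proof of Consistency and Weak Convergence for\\ Pseudo-Likelihood Regression with Recurrent and Terminal Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bellach and Kosorok estimate transformation models for the marginal mean of recurrent events by maximizing a weighted pseudo-likelihood. Their main results are uniform consistency and weak convergence to a Gaussian process. Existing proofs of such results use Helly's selection theorem, a Donsker class of scores, Fredholm theory and an infinite-dimensional $Z$-estimator theorem. We give a complete proof that needs none of these. The estimated baseline is written as a density with respect to a rescaled empirical measure of the event times. One likelihood inequality then gives consistency, and weak convergence follows from Taylor expansions of single score equations. The proof covers concave and convex links, time-dependent covariates and Kaplan--Meier weights, and shows that one of the six original model conditions can be dropped.

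\medskip\noindent\textbf{Key words:} censoring weights; marginal mean; nonparametric maximum likelihood; recurrent events; transformation models
\end{abstract}

\section{Introduction}
Patients in a clinical study may be hospitalized repeatedly until death ends the sequence. A natural summary of such data is the expected number of events by a given time, without conditioning on survival. \citet{GL} gave a proportional regression model for this marginal mean, in which subjects who have died remain at risk with a censoring weight, as in \citet{FG}. \citet{BK} extended the model to the transformation class of \citet{ZL06}. Their Theorems 1 and 2 state that the maximizer of a weighted pseudo-likelihood is uniformly consistent and asymptotically Gaussian.

The standard proofs for estimators of this kind descend from \citet{M94,M95} and \citet{Parner}; see \citet{KLF}, \citet{ZL06,ZL10} and, for weighted likelihoods, \citet{B19}. For consistency, a convergent subsequence is extracted by Helly's theorem. The denominator of the likelihood equation must then be kept away from zero, so that the limit has a density and a Kullback--Leibler argument applies. For weak convergence, the score is treated as an operator on functions of bounded variation. One verifies a Donsker property, Fr\'echet differentiability and invertibility of the derivative, and applies a $Z$-estimator theorem, which has to be extended when weights are estimated. \citet{BK} outline these steps and refer to the earlier papers for most of the details.

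Other routes have been taken in related problems. \citet{SV} characterize the limit of the nonparametric likelihood estimator variationally in a two-sample model. \citet{Dab} uses integral equations and $U$-statistics for estimators based on a plug-in estimate of the baseline. Neither paper treats the weighted estimator considered here.

Our proof works with the density $f$ of the estimated baseline with respect to an iid average of measures whose mean is the true baseline. The only irregular term of the criterion is $\log f$, and this choice makes it cancel exactly when the criterion is compared with a nonnegative divergence. Consistency follows without subsequences and without the likelihood equations. For weak convergence, we show that finitely many linear functionals control the whole estimation error. It therefore suffices to expand one score equation at a time. No uniformity over directions is required, and the information can be inverted in $L^2$ by the Riesz representation theorem.

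In Sections~\ref{sec:model} and~\ref{sec:lik} we define the model and the estimator, and in Section~\ref{sec:asym} we state the theorems. They are proved in Appendix~\ref{app}. The Supplementary Material states the three classical results that we use and proves two elementary lemmas on averages.

\section{Transformation Models for the Marginal Mean}\label{sec:model}
Let $N^*$ be the counting process of the recurrences on $[0,\tau]$, $D$ the time of the terminal event, and $Z$ the path of an external covariate process with values in $\mathbb R^d$. We identify a cumulative baseline $\Lambda$ with a finite measure on $[0,\tau]$. For a known link $\G$ and $\theta=(\beta,\Lambda)$, put
\[
H_\theta(t)=\int_{[0,t]}e^{\beta^TZ(s)}d\Lambda(s),\qquad q_\theta(t)=e^{\beta^TZ(t)}\G'\{H_\theta(t)\},\qquad \gamma=\G''/\G'.
\]
A subscript $0$ indicates evaluation at the true value $\theta_0=(\beta_0,\Lambda_0)$. The model is
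\[
E\{N^*(t)\mid Z\}=A_0(t):=\G\{H_0(t)\},\qquad\text{so that}\quad dA_0=q_0\,d\Lambda_0 .
\]
The dependence among the recurrences, and between the recurrences and $D$, is arbitrary.

\section{The Weighted Pseudo-Likelihood Function}\label{sec:lik}
Let $C\le\tau$ be the censoring time, $X=D\wedge C$, $N(t)=N^*(t\wedge C)$ and $y(t)=P(C\ge t\mid Z)$. The observations $O_1,\ldots,O_n$ on $n$ subjects are iid with law $P$ and empirical measure $\Pn$.

\subsection{Weights for Cure Events and Absorbing Events}
After a cure event $C$ is still observed. In this case $C$ is independent of $N^*$ given $Z$, and we put $w(t)=\wh w(t)=\I(t\le C)$. One may then also take $X=C$ in all that follows.

For an absorbing event, $C$ is independent of $(N^*,D,Z)$. With $G_c(t)=P(C>t)$, put
\[
w(t)=\I(t\le X)+\I(D<C\wedge t)\,G_c(t-)/G_c(D),
\]
and define $\wh w$ by substituting the Kaplan--Meier estimator $\wh G_c$. Almost surely no recurrence coincides with a censoring time, so using $\wh G_c(t)$ for $\wh G_c(t-)$ gives the same estimator. In both settings
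\begin{equation}\label{eq:mean}
E\{w(t)\mid Z\}=y(t),\qquad E\{dN(t)\mid Z\}=y(t)\,dA_0(t).
\end{equation}

\subsection{Nonparametric Estimation}
The criterion of \citet[Section B.1]{BK} is
\[
\ell_n(\theta)=n\Pn\Bigl\{\int\log\bigl[\Lambda\{t\}q_\theta(t)\bigr]dN(t)-\Gamma(\theta)\Bigr\},\qquad
\Gamma(\theta)=\G\{H_\theta(X)\}+\int_{(X,\tau]}\wh w\,\G'(H_\theta)\,dH_\theta .
\]
The estimator $\wh\theta_n=(\wh\beta_n,\Lh)$ is any maximizer over $\beta$ in a compact set $\mathcal C$ and over all measures $\Lambda$ carried by the observed recurrence times.

\section{Asymptotic Properties}\label{sec:asym}
The model conditions M1)--M5) are listed in Section~\ref{sec:cond}. We write $\|\cdot\|$ for the supremum norm on $[0,\tau]$.

\begin{theorem}\label{thm1}
Under M1)--M5), almost surely $\wh\theta_n$ exists for all large $n$, and $|\wh\beta_n-\beta_0|+\|\Lh-\Lambda_0\|\to0$.
\end{theorem}

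\begin{theorem}\label{thm2}
Under M1)--M5), if $N(\tau)$ has finite variance, then $\sqrt n(\wh\beta_n-\beta_0,\Lh-\Lambda_0)$ converges weakly in $\mathbb R^d\times\ell^\infty[0,\tau]$ to a tight Gaussian process with mean zero.
\end{theorem}

The finite variance is implicit in \citet{BK}, whose limiting covariance contains the variance of the score. It cannot be omitted. With the identity link, one binary covariate, $C=\tau$ and no terminal events, $\Lh(\tau)$ is eventually the sample mean of $N(\tau)$ among the subjects with $Z=0$.

The proof also identifies the limit. Let $\mathcal H=\mathbb R^d\times L^2(\Lambda_0)$, with inner product $\langle h,k\rangle=h_1^Tk_1+\int h_2k_2\,d\Lambda_0$. For $h\in\mathcal H$ and for functions $a=a(Z,t)$, put
\[
v_h=h_1^TZ+h_2,\qquad Sh(t)=v_h(t)+\gamma\{H_0(t)\}\int_0^tv_h\,dH_0,\qquad Qa=E\int a\,y\,q_0\,d\Lambda_0 .
\]
For every $g=(g_1,g_2)$ with $g_2$ bounded and measurable, there is a unique $h\in\mathcal H$ such that
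\begin{equation}\label{eq:info}
Q(Sh\,Sk)=\langle g,k\rangle\qquad(k\in\mathcal H),
\end{equation}
and
\begin{equation}\label{eq:linear}
(\wh\theta_n-\theta_0)(g):=g_1^T(\wh\beta_n-\beta_0)+\int g_2\,d(\Lh-\Lambda_0)=\Pn(\eta_h+\kappa_h)+o_p(n^{-1/2}).
\end{equation}
Here
\[
\eta_h=\int Sh\,(dN-w\,dA_0),\qquad \kappa_h(o)=-E\int\zeta(t;O,o)\,Sh(t)\,dA_0(t),
\]
and $\zeta$ is the influence function of the weights, given in \eqref{eq:KM}. The asymptotic variance is $P(\eta_h+\kappa_h)^2$, which has the sandwich form.

\citet{BK} index the process by all $g$ in a bounded set for the total variation norm. Integration by parts bounds $(\wh\theta_n-\theta_0)(g)$, uniformly on such a set, by a multiple of $|\wh\beta_n-\beta_0|+\|\Lh-\Lambda_0\|$. That formulation therefore follows from Theorem~\ref{thm2} by continuous mapping.

\section{Discussion}
The proof uses less than the original conditions. Their condition M6), a nondegeneracy assumption on the score, is not needed, because $S$ has the explicit inverse \eqref{eq:inverse}. The baseline need not be differentiable, and the total variation of $Z$ need not be bounded or have any moments. Cure events and absorbing events are handled together through \eqref{eq:mean}, so no result has to be transferred from one setting to the other.

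Several ingredients are borrowed. Comparison with a step function on the observed event times goes back to \citet{M94}; we use a version with a deterministic denominator and keep it for both theorems. The bound on $\Lh(\tau)$ is the Jensen argument of \citet{B19} and \citet{BK}. Deriving convergence of a density from a likelihood inequality follows \citet{vdG}. The measure $\pi$ in Section~\ref{sec:cond} is the redistribution to the right of \citet{Efron}. Formula \eqref{eq:inverse} is analogous to the inversion between density scores and hazard scores in \citet{EJ}, and the last step of the proof is modeled on the interpolation lemma of \citet{Ehrling}.

\appendix
\section{Appendix}\label{app}
\subsection{Model conditions}\label{sec:cond}
\begin{itemize}
\item[M1)] $\Lambda_0$ is continuous and strictly increasing with $\Lambda_0(0)=0$, and $\beta_0$ is an interior point of $\mathcal C$.
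\item[M2)] $Z$ is bounded by a constant, and its total variation $V$ on $[0,\tau]$ is almost surely finite. Let $M$ be a bound for $|\beta^TZ(t)|$ on $\mathcal C\times[0,\tau]$.
\item[M3)] $P(X=\tau\mid Z)$ is bounded away from zero.
\item[M4)] $\G$ is strictly increasing, has three continuous derivatives, and satisfies $\G(0)=0$, $\G'(0)>0$ and $\G(\infty)=\infty$. Either a) $\G$ is concave, or b) $\G$ is convex and $\log\G'(ax)=o\{\G(x/a)\}$ as $x\to\infty$, for every $a>0$.
\item[M5)] If $h_1^TZ(t)$ is almost surely constant for almost every $t$, then $h_1=0$.
\end{itemize}
These follow from conditions M1)--M5) of \citet{BK}. Only M4b) needs comment. Their condition $(\ast)$ implies that $c(a)=\limsup_{x\to\infty}\log^+\G'(ax)/\G(x/a)$ is bounded in $a$. Convexity gives $c(ka)\ge kc(a)$ for $k\ge1$, and so $c(a)=0$.

The matrix $\Sigma=\int\var\{Z(t)\}\,d\Lambda_0(t)$ is positive definite. Indeed, if $h_1^T\Sigma h_1=0$, then $\var\{h_1^TZ(t)\}$ vanishes on a dense set. By M2) it has one-sided limits everywhere, so it vanishes outside a countable set, and M5) gives $h_1=0$.

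\medskip\noindent{\em Notation.} All processes are jointly measurable, and probabilities are outer probabilities where necessary. The symbols $E$, $P$ and $Q$ integrate over a new subject, with estimated quantities held fixed. Let $W=1+N(\tau)$, which is integrable by \eqref{eq:mean}. Let $\Theta_K$ be the set of all $(\beta,\Lambda)$ with $\beta\in\mathcal C$ and $\Lambda(\tau)\le K$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, $t$, the subject or $\theta\in\Theta_K$, and such bounds are asserted almost surely for large $n$. By M4), $\G'$ is positive and monotone, so $q_\theta$ is bounded above and away from zero on $\Theta_K$.

The weight $w$ is nonincreasing, left-continuous and equal to one on $[0,X]$. Hence $w(t)=\pi[t,\tau]$ for a probability measure $\pi$ on $[X,\tau]$. For right-continuous $\phi$ of bounded variation, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
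\int_{[s,\tau]}\phi\,d\pi=w(s)\phi(s)+\int_{(s,\tau]}w\,d\phi .
\end{equation}
The same holds for $\wh w$ and its measure $\wh\pi$.

\subsection{Existence and Consistency}\label{sec:cons}
In this section all limits hold almost surely.

\medskip\noindent{\em The reference measure.} The function $r(t)=E\{y(t)q_0(t)\}$ is bounded above and away from zero. Define
\[
\Lt(t)=\Pn\int_0^t\frac{dN}{r},\qquad Q_na=\Pn\int a\,dN,\qquad \Qt a=E\int a\,y\,q_0\,d\Lt ,
\]
and $\wt\theta_n=(\beta_0,\Lt)$. A hat or a tilde on a function of $\theta$ indicates evaluation at $\wh\theta_n$ or $\wt\theta_n$. By \eqref{eq:mean}, $\Lt$ is an iid average with mean $\Lambda_0$, and $Q_n$ and $\Qt$ are iid averages with mean $Q$. The choice of $r$ ensures that
\begin{equation}\label{eq:key}
Q_na=\Qt a\qquad\text{whenever $a$ is a function of $t$ alone.}
\end{equation}

Since $\Lambda_0$ is continuous, the recurrence times are distinct and the jumps of $\Lt$ are $O(1/n)$. Lemma~\ref{lem1} gives $\|\Lt-\Lambda_0\|\to0$. For $a=e^{\beta_0^TZ}$ and for $a=q_0$, integration by parts yields
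\begin{equation}\label{eq:parts}
\Bigl\|\int_0^\cdot a\,d(\Lt-\Lambda_0)\Bigr\|\lesssim\min\bigl\{1,(1+V)\|\Lt-\Lambda_0\|\bigr\}.
\end{equation}
For each $\epsilon>0$ the right side is eventually at most $\min\{1,(1+V)\epsilon\}$. By dominated convergence and the strong law, its expectation tends to zero, and so does $\Pn W\|\wt H-H_0\|$.

For a candidate $\Lambda$, write $f=d\Lambda/d\Lt$. Up to a term free of $\theta$, $\ell_n/n$ equals
\[
L_n(\theta)=Q_n\log(fq_\theta)-\Pn\Gamma(\theta).
\]
By \eqref{eq:fubini},
\[
\Gamma(\wt\theta_n)=\int\G(\wt H)\,d\wh\pi+O(1/n)=\int w\,dA_0+O\bigl(\|\wt H-H_0\|+\|\wh w-w\|+1/n\bigr).
\]
Also $|\log\wt q-\log q_0|\lesssim\|\wt H-H_0\|$, and the weights are uniformly consistent by F2) of Section~\ref{sec:facts}. Therefore
\begin{equation}\label{eq:ref}
L_n(\wt\theta_n)\to Q(\log q_0-1).
\end{equation}

\medskip\noindent{\em Existence.} Let $x=\Lambda(\tau)$. Under M4a) put $\bar q(t)=e^M\G'\{e^{-M}\Lambda(t)\}$; concavity gives $\int\bar q\,d\Lambda\le e^{2M}\G(e^{-M}x)$. Under M4b) put $\bar q=e^M\G'(e^Mx)$. In both cases $q_\theta\le\bar q$ and $\log^+\int\bar q\,d\Lambda=o\{\G(e^{-M}x)\}$ as $x\to\infty$, uniformly in $\Lambda$. By Jensen's inequality,
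\[
L_n(\theta)\le(Q_n1)\log\frac{\int r\bar q\,d\Lambda}{Q_n1}-\Pn(X=\tau)\,\G(e^{-M}x).
\]
Both $Q_n1$ and $\Pn(X=\tau)$ have positive limits. In view of \eqref{eq:ref}, there is a constant $K$ such that, for large $n$, $L_n(\theta)<L_n(\wt\theta_n)$ whenever $x>K$. The candidates with $x\le K$ form a compact subset of a Euclidean space, on which $\exp(L_n)$ is continuous. Thus maximizers exist, lie in $\Theta_K$ and have positive jumps. From now on $f=d\Lh/d\Lt$, $b=\wh\beta_n-\beta_0$, and $\delta_n$ is the largest jump of $\Lh$.

\medskip\noindent{\em The likelihood inequality.} Put
\[
p_\theta(t)=e^{\beta^TZ(t)}\min\bigl[\G'\{H_\theta(t-)\},\G'\{H_\theta(t)\}\bigr].
\]
Since $\G'$ is monotone, $\Gamma(\wh\theta_n)\ge\int\wh w\,\wh p\,d\Lh$. Lemma~\ref{lem1}, F2) and \eqref{eq:mean} then give
\[
\Pn\Gamma(\wh\theta_n)\ge\int E(y\wh p)\,d\Lh+o(1)=\Qt(f\wh p/q_0)+o(1).
\]
The functions $\wh p$ and $\wh q$ differ at finitely many times only, so $Q\log\wh q=Q\log\wh p$. We apply Lemma~\ref{lem1} to these two logarithms and the identity \eqref{eq:key} to $\log f$, and obtain
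\[
Q_n\log(f\wh q)=\Qt\log(f\wh p)+o(1).
\]
The limit in \eqref{eq:ref} is also the limit of $\Qt(\log q_0-1)$. With $\varphi(x)=x-1-\log x\ge0$, it follows that
\[
0\le L_n(\wh\theta_n)-L_n(\wt\theta_n)\le-\Qt\,\varphi(f\wh p/q_0)+o(1).
\]
For every $\epsilon>0$ there is a constant $c_\epsilon$ with $|x-1|\le\epsilon+c_\epsilon\varphi(x)$. As $y$ is bounded away from zero, we conclude that
\begin{equation}\label{eq:L1}
E\int|f\wh p-q_0|\,d\Lt\to0 .
\end{equation}

\medskip\noindent{\em Convergence of the parameters.} Since $\wh p$ is bounded away from zero and the jumps of $\Lt$ are $O(1/n)$, \eqref{eq:L1} forces $\delta_n\to0$. Next, $\G\{\wh H(t)\}=\int_0^tf\wh p\,d\Lt+O(\delta_n)$. Hence \eqref{eq:L1} and \eqref{eq:parts} give $E\|\G(\wh H)-\G(H_0)\|\to0$, and so $E\|\wh H-H_0\|\to0$. Substituting $\wh p=q_0e^{b^TZ}+O(\|\wh H-H_0\|)$ in \eqref{eq:L1}, we find
\begin{equation}\label{eq:fb}
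E\int|f-e^{-b^TZ}|\,d\Lt\to0 .
\end{equation}
If $Z'$ is an independent copy of $Z$, then at each recurrence time
\[
b^T\var(Z)\,b=\tfrac12E\{b^T(Z-Z')\}^2\lesssim E|e^{-b^TZ}-e^{-b^TZ'}|\le2E|f-e^{-b^TZ}| .
\]
Since $\int\var(Z)\,d\Lt\to\Sigma$, this gives $b\to0$. Now \eqref{eq:fb} yields $\int|f-1|\,d\Lt\to0$. Thus $\Lh-\Lt\to0$ in total variation, and Theorem~\ref{thm1} is proved.\qed

\subsection{Weak Convergence}\label{sec:weak}
Assume now that $EW^2<\infty$. Let $\|\cdot\|_n$ be the norm of $L^2(\Lt)$, and measure the estimation error by
\[
e_n=n^{-1/2}+|b|+\|f-1\|_n .
\]
We first prove \eqref{eq:linear} with remainder $o_p(e_n)$, and then deduce that $e_n=O_p(n^{-1/2})$.

\medskip\noindent{\em The score equations.} Regard $\Gamma(\theta)-\int\log\G'(H_\theta)\,dN$ as a function of the jumps of $H_\theta$. Let $\wh R(s)$ be its partial derivative with respect to the jump at $s$, evaluated at $\wh\theta_n$. With $s'=s\vee X$, the derivative of $\Gamma$ is
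\[
\wh w(s')\,\G'\{\wh H(s')\}+\int_{[s,\tau]\cap(X,\tau]}\wh w\,\G''(\wh H)\,d\wh H .
\]
The integral equals $\int_{(s',\tau]}\wh w\,d\G'(\wh H)+O(\delta_n)$. By \eqref{eq:fubini},
\begin{equation}\label{eq:R}
\wh R(s)=\int_{[s,\tau]}\bigl\{\G'(\wh H)\,d\wh\pi-\gamma(\wh H)\,dN\bigr\}+O(\delta_n).
\end{equation}
For bounded $h$, the path $u\mapsto(\wh\beta_n+uh_1,\,e^{uh_2}d\Lh)$ multiplies the jumps of $\wh H$ by $e^{uv_h}$. As $\wh\beta_n$ is eventually interior to $\mathcal C$, the derivative of $\ell_n$ at $u=0$ vanishes:
\begin{equation}\label{eq:score}
\Pn\int v_h\,dN=\Pn\int v_h\wh R\,d\wh H .
\end{equation}

The choice $h=(0,\I_{\{s\}})$ gives $r/f=\Pn e^{\wh\beta_n^TZ}\wh R$ at each recurrence time $s$. We compare $\wh R$ with
\[
R_0(s)=\int_{[s,\tau]}\bigl\{\G'(H_0)\,d\pi-\gamma(H_0)\,dN\bigr\}=w(s)\G'\{H_0(s)\}-\int_{[s,\tau]}\gamma(H_0)\,(dN-w\,dA_0).
\]
By \eqref{eq:mean}, $Pe^{\beta_0^TZ}R_0=r$. Put $\xi_n=(\Pn-P)e^{\beta_0^TZ}R_0$. From \eqref{eq:R} and \eqref{eq:fubini},
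\[
|r/f-r|\lesssim|\xi_n|+|b|+\Pn W\|\wh H-H_0\|+\max_i\|\wh w_i-w_i\|+\delta_n .
\]
Here $\|\wh H-\wt H\|\lesssim|b|+\int|f-1|\,d\Lt$. By Lemma~\ref{lem1}, F2) and Section~\ref{sec:cons}, the right side therefore tends to zero uniformly. Hence $\max|f-1|\to0$, $e_n\to0$ and $\delta_n=O(1/n)$. In particular $|f-1|\lesssim|r/f-r|$. Lemma~\ref{lem2} shows that $\|\xi_n\|_n$ and $\Pn W\|\wt H-H_0\|$ are $O_p(n^{-1/2})$. With F2), we obtain
\begin{equation}\label{eq:en}
e_n\lesssim|b|+\Pn W\|\wh H-\wt H\|+O_p(n^{-1/2}).
\end{equation}

\medskip\noindent{\em Inversion of the information.} For $h\in\mathcal H$, let $J_\theta(t)=\int_0^tv_h\,dH_\theta$ and $\phi_\theta=J_\theta\,\G'(H_\theta)$. The product rule gives $d\phi_0=Sh\,dA_0$, and therefore
\begin{equation}\label{eq:inverse}
v_h(t)=Sh(t)-\frac{\gamma\{H_0(t)\}}{\G'\{H_0(t)\}}\int_0^tSh\,dA_0 .
\end{equation}
By the Cauchy--Schwarz inequality,
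\[
\langle h,h\rangle\gtrsim Q\{(Sh)^2\}\gtrsim E\int v_h^2\,d\Lambda_0=h_1^T\Sigma h_1+\int(h_1^TEZ+h_2)^2d\Lambda_0\gtrsim\langle h,h\rangle .
\]
Thus $Q(Sh\,Sk)$ is an equivalent inner product on $\mathcal H$, and \eqref{eq:info} has a unique solution by the Riesz representation theorem.

Fix a bounded $g$ and the corresponding solution $h$. For $k=(0,k_2)$ we have $\|Sk-k_2\|\lesssim\int|k_2|\,d\Lambda_0$, and $Sh-h_2$ is bounded. So \eqref{eq:info} bounds $|\int rh_2k_2\,d\Lambda_0|$ by a multiple of $\int|k_2|\,d\Lambda_0$. We may therefore choose a bounded version of $h_2$.

\medskip\noindent{\em Expansion in one direction.} For this $h$ define
\[
\psi(\theta)=\int\{v_h+\gamma(H_\theta)J_\theta\}\,dN-\int\phi_\theta\,d\pi ,
\]
so that $\psi(\theta_0)=\eta_h$. Insert \eqref{eq:R} in \eqref{eq:score}, change the order of integration and use \eqref{eq:fubini}. This gives
\begin{equation}\label{eq:one}
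\Pn\psi(\wh\theta_n)=\Pn\int(\wh w-w)\,d\wh\phi+O(1/n).
\end{equation}

We begin with the left side. For $a=1$ and for $a=v_h$,
\begin{align*}
\int_0^ta\,d(\wh H-H_0)={}&b^T\!\int_0^taZ\,dH_0+\int_0^tae^{\beta_0^TZ}d(\Lh-\Lambda_0)\\
&+\Bigl\{b^T\!\int_0^taZe^{\beta_0^TZ}d(\Lh-\Lambda_0)+O(|b|^2)\Bigr\}.
\end{align*}
Write $d(\Lh-\Lambda_0)=(f-1)\,d\Lt+d(\Lt-\Lambda_0)$. By Lemma~\ref{lem2}(ii), there are variables $B=B_{ni}\ge1$ with $\Pn WB^2=O_p(1)$ such that
\[
\|\wh H-H_0\|+\|\wh J-J_0\|\lesssim e_nB
\]
and the term in braces is $O(e_n^2B)$. The integrands of $\psi$ are continuously differentiable functions of $(H_\theta,J_\theta)$, which ranges over a compact rectangle. The modulus of continuity $\omega$ of their gradients satisfies $\omega(cu)\le(1+c)\omega(u)$. Their Taylor remainders are thus $O\{e_n\omega(e_n)B^2\}$. The measure $N+\pi$ has mass $W$, so all remainders together contribute $o_p(e_n)$ to $\Pn\psi(\wh\theta_n)$. Collecting the linear terms by Fubini's theorem, we obtain
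\begin{equation}\label{eq:taylor}
\Pn\psi(\wh\theta_n)=\Pn\eta_h+b^T\Pn\alpha_1+\int\Pn\alpha_2\,d(\Lh-\Lambda_0)+o_p(e_n).
\end{equation}
The vector $\alpha_1$ and the process $\alpha_2$ are fixed functions of one subject's data, and $|\alpha_1|+\|\alpha_2\|\lesssim W$.

In the two linear terms we may replace $\Pn$ by $P$. For $\alpha_1$ this is the law of large numbers. For $\alpha_2$, Lemma~\ref{lem2}(i) gives
\[
\Bigl|\int(\Pn-P)\alpha_2\,d(\Lh-\Lt)\Bigr|\le\|(\Pn-P)\alpha_2\|_n\,\|f-1\|_n=o_p(e_n).
\]
The remaining part $\int(\Pn-P)\alpha_2\,d(\Lt-\Lambda_0)$ is a $V$-statistic whose kernel is $O(W_iW_j)$ and has mean zero in each argument. It is $O_p(1/n)$ by F3).

To identify $P\alpha=(P\alpha_1,P\alpha_2)$, take a bounded $k$ and put $\theta_u=(\beta_0+uk_1,\,e^{uk_2}d\Lambda_0)$. The same Taylor expansion shows that $P\psi(\theta_u)$ has derivative $\langle P\alpha,k\rangle$ at $u=0$. Since the baseline of $\theta_u$ is continuous, the product rule, \eqref{eq:fubini} and \eqref{eq:mean} also give
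\[
P\psi(\theta_u)=Q\bigl[\{v_h+\gamma(H_{\theta_u})J_{\theta_u}\}\,(1-e^{uk_2}q_{\theta_u}/q_0)\bigr]=-u\,Q(Sh\,Sk)+o(u).
\]
By \eqref{eq:info}, $P\alpha=-g$ outside a fixed $\Lambda_0$-null set, which almost surely contains no recurrence time. The left side of \eqref{eq:one} is therefore $\Pn\eta_h-(\wh\theta_n-\theta_0)(g)+o_p(e_n)$.

On the right side, the product rule for the jumps of $\wh J\,\G'(\wh H)$ gives
\[
d\wh\phi=\bigl\{q_0\,Sh+O(e_nB+\max|f-1|)\bigr\}\,d\Lt .
\]
By \eqref{eq:KM}, the right side of \eqref{eq:one} equals
\[
n^{-3}\sum_{i,j,l}\int\zeta(t;O_i,O_j)\,(q_0\,Sh)_i(t)\,\frac{dN_l(t)}{r(t)}+o_p(n^{-1/2}).
\]
The kernel is $O(W_l)$ and has mean zero in $O_j$. By F3), this expression is $-\Pn\kappa_h+o_p(n^{-1/2})$. We have shown that, for each fixed bounded $g$,
\begin{equation}\label{eq:prelim}
(\wh\theta_n-\theta_0)(g)=\Pn(\eta_h+\kappa_h)+o_p(e_n),
\end{equation}
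where $\eta_h+\kappa_h$ has mean zero and finite variance.

\medskip\noindent{\em Rate of convergence and tightness.} Divide $[0,\tau]$ into $m$ intervals $I_1,\ldots,I_m$ of equal $\Lambda_0$-measure. For large $n$ we have $\Lt(I_l)\le2\Lambda_0(\tau)/m$. Let $\nu_n=\Lh-\Lt$. We apply \eqref{eq:prelim} to the $d$ coordinate vectors and the $m$ indicators of the intervals, and the central limit theorem to $\Lt(I_l)$. For fixed $m$ this gives
\[
T_n:=|b|+\sum_{l=1}^m|\nu_n(I_l)|=O_p(n^{-1/2})+o_p(e_n).
\]
Now $\wh H(t)-\wt H(t)=\int\I_{[0,t]}\,e^{\beta_0^TZ}d\nu_n+O(|b|)$. On each $I_l$ replace the integrand by one of its values there; the resulting integral is $O(T_n)$. The squared oscillations of the integrand over the $m$ intervals sum to $O\{\min(m,1+V)\}$. By the Cauchy--Schwarz inequality in $L^2(\Lt)$,
\[
\|\wh H-\wt H\|\lesssim T_n+e_n\min\{1,(1+V)/m\}^{1/2}.
\]
Inserting this in \eqref{eq:en} yields, with a constant $c$ that does not depend on $m$,
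\[
e_n\le cT_n+c\,e_n\,\Pn\bigl[W\min\{1,(1+V)/m\}^{1/2}\bigr]+O_p(n^{-1/2}).
\]
By dominated convergence and the strong law, we can fix $m$ so that the coefficient of $e_n$ on the right is eventually below $1/2$. Hence $e_n=O_p(n^{-1/2})$. Then \eqref{eq:prelim} becomes \eqref{eq:linear}, and the central limit theorem gives Gaussian limits for the finite-dimensional distributions.

Finally, for every $m$ and large $n$, the Cauchy--Schwarz inequality gives
\[
\max_l\sqrt n\int_{I_l}|f-1|\,d\Lt\lesssim\sqrt n\,e_n\,m^{-1/2}.
\]
The oscillation of $\sqrt n\,\nu_n[0,t]$ on the cells of a finite partition can thus be made arbitrarily small in probability. This is the criterion for asymptotic tightness in $\ell^\infty[0,\tau]$ \citep[Theorems 1.5.4 and 1.5.6]{VW}. The process $\sqrt n(\Lt-\Lambda_0)$ is asymptotically tight by F1), and hence so is the sum $\sqrt n(\Lh-\Lambda_0)$. Theorem~\ref{thm2} follows.\qed

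\section{Supplementary Material}
\subsection{Classical Results}\label{sec:facts}
\begin{itemize}
\item[F1)] {\em Monotone processes.} Let $U$ be a nonnegative, nondecreasing, right-continuous process with $PU(\tau)^2<\infty$. Then $\sqrt n(\Pn-P)U$ converges weakly to a tight limit in $\ell^\infty[0,\tau]$, and the second moment of its supremum norm is at most a universal constant times $PU(\tau)^2$. The functions $U(t)$ are linearly ordered, so this is contained in Theorems 2.5.2, 2.6.7 and 2.14.1 of \citet{VW}.

\item[F2)] {\em The Kaplan--Meier estimator} (\citealp{GJ}; \citealp[Section 3.9]{VW}). Let $C$ and $D$ be independent with $P(X=\tau)>0$, and let $\Lambda^c$ be the cumulative hazard of $C$. For $t<\tau$ define the bounded mean-zero process
\[
\chi(t)=-\int_{[0,t]}\frac{d\I(C\le u\wedge D)-\I(X\ge u)\,d\Lambda^c(u)}{P(X\ge u)\,[1-\Lambda^c\{u\}]} .
\]
Uniformly on $[0,\tau)$, $\wh G_c\to G_c$ almost surely, and $\wh G_c/G_c-1=\Pn\chi+o_p(n^{-1/2})=O_p(n^{-1/2})$. Taking ratios, $\max_i\|\wh w_i-w_i\|\to0$ almost surely and, uniformly in $i$ and $t$,
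\begin{equation}\label{eq:KM}
\begin{gathered}
\wh w_i(t)-w_i(t)=n^{-1}\sum_j\zeta(t;O_i,O_j)+o_p(n^{-1/2})=O_p(n^{-1/2}),\\
\zeta(t;O_i,O_j)=\I(t>X_i)\,w_i(t)\{\chi_j(t-)-\chi_j(X_i)\}.
\end{gathered}
\end{equation}
For cure events $\wh w=w$, and we set $\zeta=0$.

\item[F3)] {\em $V$-statistics} (\citealp{Hoef}; \citealp[Chapter 5]{Serf}). Let $F(O_1,\ldots,O_m)$ be square integrable, and integrable when some arguments coincide. If $F$ has mean zero in its first argument for all values of the others, then
\[
n^{-m}\sum_{i_1,\ldots,i_m}F(O_{i_1},\ldots,O_{i_m})=\Pn F_1+O_p(1/n),\qquad F_1(o)=EF(o,O_2,\ldots,O_m).
\]
\end{itemize}

\subsection{Two Lemmas on Averages}
\begin{lemma}\label{lem1}
If $U$ has paths of bounded variation and $\|U\|\lesssim W$, then $\|(\Pn-P)U\|\to0$ almost surely. Moreover, almost surely and uniformly in $\theta\in\Theta_K$,
\[
\|(\Pn-P)\,wp_\theta\|\to0,\qquad(Q_n-Q)\log q_\theta\to0,\qquad(\Qt-Q)\log p_\theta\to0 .
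\]
\end{lemma}
\begin{proof}
Let $\mu$ be a finite measure. Call a uniformly bounded family of functions {\em bracketable} if, for each $\epsilon>0$, it is covered by finitely many brackets $[l,u]$ with $\mu(u-l)<\epsilon$. An iid average of measures with mean $\mu$ converges uniformly on such a family, by the strong law for the endpoints of the brackets. Bounded sets of constants are bracketable, and so is a Lipschitz function of finitely many bracketable families. We need two further observations.

First, $\{U(s):s\le\tau\}$ is bracketable if $U$ is bounded and has paths of bounded variation. Let $U^\circ(s)$ be the variation on $[0,s]$, and choose $c$ so that $\mu\{U^\circ(\tau)>c\}<\epsilon$. Divide $[0,\tau]$ into finitely many points and open intervals $I_j$, on each of which the monotone function $s\mapsto\mu[U^\circ(s)\I\{U^\circ(\tau)\le c\}]$ increases by less than $\epsilon$. The infimum and supremum of $U$ over $I_j$ form a bracket of size $O(\epsilon)$.

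Second, suppose that $U(s)$ lies in a bracket $[l_j,u_j]$ of size $\epsilon$ for all $s\in I_j$. If $\Lambda(\tau)\le K$, then $\int U\,d\Lambda$ lies in $[\sum_j\Lambda(I_j)l_j,\sum_j\Lambda(I_j)u_j]$, which has size at most $K\epsilon$. Rounding the masses $\Lambda(I_j)$ leaves finitely many brackets of size $O(\epsilon)$. Hence these integrals form a bracketable family. A Lipschitz dependence of $U$ on $\beta\in\mathcal C$ is handled by rounding $\beta$.

The first claim follows by applying the first observation to $U/W$ with $d\mu=W\,dP$. For $\mu=P$, the family $\{\int e^{\beta^TZ}d\Lambda:\theta\in\Theta_K\}$ is bracketable. It contains every $H_\theta(t)$ and $H_\theta(t-)$, by restriction of $\Lambda$. Hence $\{w(t)p_\theta(t):t\le\tau,\theta\in\Theta_K\}$ is bracketable. For $\mu=Q$, integrate $\I(s\le t)e^{\beta^TZ(s)}$ and $\I(s<t)e^{\beta^TZ(s)}$ with respect to $d\Lambda(s)$. This shows that $H_\theta(t)$ and $H_\theta(t-)$, as functions of $(Z,t)$, form bracketable families. The same then holds for $\log q_\theta$ and $\log p_\theta$.
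\end{proof}

\begin{lemma}\label{lem2}
Let $EW^2<\infty$, and let $a$ be a process determined by one subject's data.
\begin{itemize}
\item[(i)] If $\|a\|\lesssim W$, then $\|(\Pn-P)a\|_n^2=O_p(1/n)$.
\item[(ii)] If $a$ is bounded, then $n^{-1}\sum_iW_i\bigl\|\int_0^\cdot a_i\,d(\Lt-\Lambda_0)\bigr\|^2=O_p(1/n)$.
\end{itemize}
\end{lemma}
\begin{proof}
The quantity in (i) is $n^{-1}\sum_i\int\{(\Pn-P)a\}^2r^{-1}dN_i$. In both parts, therefore, the $i$th summand contains the square of a centered average over the subjects $j$. The term $j=i$ of that average is $O(\max_jW_j/n)$, which is $O_p(n^{-1/2})$ because $\max_jW_j^2\le n\Pn W^2$. Remove this term and condition on $O_i$. In (i), what remains has second moment $O(1/n)$ at each time. In (ii), its supremum norm has second moment $O(1/n)$, by F1) applied to $\int_0^ta_i^\pm r^{-1}dN_j$. In both cases the $i$th summand then has conditional mean $O(W_i/n)$, and Markov's inequality completes the proof.
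\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bellach and Kosorok(2026)]{BK} Bellach, A. and Kosorok, M. R. (2026). Pseudo-likelihood regression for the marginal rate of recurrent events with a competing terminal event. arXiv:2605.25934.
\bibitem[Bellach et~al.(2019)]{B19} Bellach, A., Kosorok, M. R., R\"uschendorf, L. and Fine, J. P. (2019). Weighted NPMLE for the subdistribution of a competing risk. {\em J. Am. Statist. Assoc.} 114, 259--270.
\bibitem[Dabrowska(2005)]{Dab} Dabrowska, D. M. (2005). Estimation in a class of semiparametric transformation models. arXiv:math/0511506.
\bibitem[Efron(1967)]{Efron} Efron, B. (1967). The two sample problem with censored data. {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4, 831--853.
\bibitem[Efron and Johnstone(1990)]{EJ} Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. {\em Ann. Statist.} 18, 38--62.
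\bibitem[Ehrling(1954)]{Ehrling} Ehrling, G. (1954). On a type of eigenvalue problems for certain elliptic differential operators. {\em Math. Scand.} 2, 267--285.
\bibitem[Fine and Gray(1999)]{FG} Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. {\em J. Am. Statist. Assoc.} 94, 496--509.
\bibitem[Ghosh and Lin(2002)]{GL} Ghosh, D. and Lin, D. Y. (2002). Marginal regression models for recurrent and terminal events. {\em Statist. Sinica} 12, 663--688.
\bibitem[Gill and Johansen(1990)]{GJ} Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\em Ann. Statist.} 18, 1501--1555.
\bibitem[Hoeffding(1948)]{Hoef} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.} 19, 293--325.
\bibitem[Kosorok et~al.(2004)]{KLF} Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. {\em Ann. Statist.} 32, 1448--1491.
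\bibitem[Murphy(1994)]{M94} Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. {\em Ann. Statist.} 22, 712--731.
\bibitem[Murphy(1995)]{M95} Murphy, S. A. (1995). Asymptotic theory for the frailty model. {\em Ann. Statist.} 23, 182--198.
\bibitem[Parner(1998)]{Parner} Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. {\em Ann. Statist.} 26, 183--214.
\bibitem[Serfling(1980)]{Serf} Serfling, R. J. (1980). {\em Approximation Theorems of Mathematical Statistics}. New York: Wiley.
\bibitem[Slud and Vonta(2004)]{SV} Slud, E. V. and Vonta, F. (2004). Consistency of the NPML estimator in the right-censored transformation model. {\em Scand. J. Statist.} 31, 21--41.
\bibitem[van de Geer(1993)]{vdG} van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. {\em Ann. Statist.} 21, 14--44.
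\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. New York: Springer.
\bibitem[Zeng and Lin(2006)]{ZL06} Zeng, D. and Lin, D. Y. (2006). Efficient estimation of semiparametric transformation models for counting processes. {\em Biometrika} 93, 627--640.
\bibitem[Zeng and Lin(2010)]{ZL10} Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. {\em Statist. Sinica} 20, 871--910.
\end{thebibliography}
\end{document}
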